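\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}
\setlist{leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Span}{span}
\newcommand{\Loss}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\hat w}
\newcommand{\tb}{\bar\theta}
\newcommand{\tp}{t_{\mathrm{poly}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\step}[2]{\par\smallskip\noindent\emph{Step #1: #2.}}

\title{Classification with Gradient Descent at Any Step Size:\\ Uniform Iterate Bounds and Exact Damping Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable classification problems, gradient descent (GD) with a large step size $\eta$ oscillates, stabilizes, and then makes the loss very small. Its iterates are less well understood than its loss. Tarmoun et al.\ recently bounded them for symmetric data and for step sizes that keep the trajectory in a thin tube around the max-margin line. We remove both restrictions for the logistic and multiclass cross-entropy losses and determine the exact rates. For every separable dataset, step size and initialization, the whole stable phase stays within $O(\log\log t)$ of an explicit polygonal path traversed in logarithmic time. Under a nondegeneracy condition that holds for almost every binary dataset, the error is $O(1)$. In both cases the constant depends on the data alone. After the last vertex of the path, the component orthogonal to the max-margin direction converges like $t^{-\min\{1,\mu,\delta\}}$, where $\mu$ is an eigenvalue of a dual-weighted second-moment matrix of the support vectors and $\delta$ is the relative margin gap. On symmetric spanning data the rate is $t^{-\mu}$, which is strictly faster than the earlier bound. We prove that these exponents are generically exact. Finally, we quantify the bias of large steps. The orthogonal component generically needs $\Theta(e^{\sigma\eta}/\eta)$ iterations to settle, for a computable $\sigma>0$, and its limit can grow linearly in $\eta$ when the support vectors do not span the data.
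\end{abstract}

\section{Introduction}

Gradient descent (GD) often succeeds with step sizes for which the descent lemma fails \cite{cohen}. One explanation is self-stabilization: oscillations in sharp directions move the iterate toward regions of lower curvature \cite{damian}. Separable linear classification is the standard setting in which this regime can be analyzed from start to finish. There, GD reaches a phase of monotone descent for every step size \cite{wu24}, and the time it takes to do so is now well understood \cite{crawshaw,gong,wen,musat}.

These results concern the loss. The classifier is determined by the iterate, which a large step can throw far from the max-margin line. Tarmoun, MacDonald, Emmanouilidis, Xu and Vidal \cite{tarmoun} showed that the component orthogonal to this line is eventually damped at a polynomial rate. Their theorem requires the line to be exactly invariant, which they verify for symmetric data. It also requires an admissible step size and initialization, so that the oscillations remain small, and its exponent is only a bound. This leaves two questions.
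\begin{center}
\emph{Where is the GD iterate at time $t$, for general data and an arbitrary step size?\\ When does its orthogonal component start to converge, and at what exact rate?}
\end{center}
We answer them by replacing the invariant line with a polygonal path that depends on where the unstable phase ends.

\begin{tcolorbox}[boxrule=0.5pt]
\centering
On generic data, stabilized GD stays a bounded distance from a polygonal path, uniformly in time, step size and initialization. Polynomial damping begins at the last vertex, which takes exponentially many steps in $\eta$ to reach, and its exponent does not depend on $\eta$.
\end{tcolorbox}

Our results are as follows.
\begin{enumerate}
\item We bound the iterates at all times, with no symmetry, spanning or admissibility hypothesis (Theorem~\ref{thm:main}). This includes the extension to asymmetric data left open in \cite{tarmoun}.
\item We identify the damping exponent and prove matching lower bounds (Theorem~\ref{thm:exact}). On the spanning models of \cite{tarmoun} it is strictly larger than the exponent obtained there (Proposition~\ref{prop:verify}).
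\item As $\eta\to\infty$, we determine the settling time of the orthogonal component up to a constant factor, and its limit up to a bounded error, on generic data (Theorem~\ref{thm:large}).
\end{enumerate}

Section~\ref{sec:related} compares these results with earlier work. Sections~\ref{sec:setup} and~\ref{sec:conv} define the path and state the main theorem, and Section~\ref{sec:inst} applies it. All proofs are in the appendices. We report no experiments.

\myparagraph{Notation} Norms are Euclidean or operator norms, $\Pi_V$ is the orthogonal projector onto $V$, and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive constants that may change from line to line and \emph{depend only on the dataset}. They never depend on $\eta$, $\theta_0$ or $t$. ``Almost every'' refers to Lebesgue measure.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering\small
\caption{Results on the iterates of GD for separable classification. The third column concerns the distance to the reference line or path used in each work.}
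\begin{tabular}{llll}
\toprule
 & \textbf{Step size} & \textbf{Distance to reference} & \textbf{Orthogonal rate}\\
\midrule
Soudry et al.\ \cite{soudry} & small & bounded on each generic run & none\\
Wu et al.\ \cite{wu23} & any & bounded, depends on $\eta$ & logarithmic\\
Xiao and Jia \cite{xiao} & any, fixed & $O(\sqrt R)$ or $O(\log R)$ on a window$^\dagger$ & none\\
Tarmoun et al.\ \cite{tarmoun} & admissible & thin tube, symmetric data & $O(t^{-\gamma_r})$\\
\textbf{This work} & any & $C$ on generic data, all $\eta,\theta_0$, $t\ge\tau$ & exact exponent\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$ $R$ is the scale of the initialization. The logarithmic bound needs a classical step size.}
\end{table}

\myparagraph{Loss rates and transition times} Wu et al.\ \cite{wu24} bounded the length of the unstable phase by $O(\eta)$. Crawshaw and Liu \cite{crawshaw} removed the dependence on $\eta$ in two dimensions. Gong and Li \cite{gong} and Wen, Wen and Teng \cite{wen} proved polylogarithmic bounds in every dimension, and the latter gave matching worst-case examples. For a fixed dataset, Musat and Boumal \cite{musat} obtained a bound independent of large $\eta$, including for multiclass problems, from the perceptron limit identified by Tyurin \cite{tyurin}. We use the methods of \cite{wu24,crawshaw,musat,tyurin} for the unstable phase and the loss bound, and claim no novelty for those parts. Our contribution concerns the iterates after the transition.

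\myparagraph{Asymptotic implicit bias} For small steps, Soudry et al.\ \cite{soudry} proved that $\theta_t-\wh\log t$ is $O(\log\log t)$, where $\wh$ is the hard-margin solution. They showed that this residual is bounded for almost every dataset, and that it converges if the support vectors also span the data. Margin rates and multiclass extensions appear in \cite{nacson,ji,ravi}. Wu, Braverman and Lee \cite{wu23} treated every constant step size under spanning and nondegeneracy conditions, with a logarithmic rate for the orthogonal component. The distance to the max-margin line can be of order $\eta$, so no bound relative to that line is uniform in the step size. We borrow from \cite{soudry} the idea of shifting the reference by an offset determined by the dual variables.

\myparagraph{Polygonal approximations} The path we use is not new. Up to parametrization it is the margin-growth stage of the \emph{ideal path} of Xiao and Jia \cite{xiao}, and it is an instance of Moreau's sweeping process \cite{moreau}. For binary data, fixed $\eta$ and initializations $Ru_0$ with $R\to\infty$, Xiao and Jia prove an unnormalized error $O(\sqrt R)$ on bounded windows of a trajectory-dependent clock. For classical step sizes they improve this to $O(\log R)$ by applying nonexpansiveness segment by segment, a device we also use. Their constants depend on $\eta$, $u_0$ and the window. In the stable phase we obtain a generic error $O(1)$ on an explicit clock, with none of these dependencies. Because the clock is logarithmic, a bounded error is what is needed to determine iteration counts up to constant factors. They also describe an earlier stage of error correction, which we do not.

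\myparagraph{Relationship to \cite{tarmoun}} Theorem~1 of \cite{tarmoun} is stated for abstract losses and verified for two families, pair-symmetric logistic regression and simplex-symmetric cross-entropy. We treat these two losses on arbitrary separable data. We do not treat abstract losses outside the form \eqref{eq:loss} below. Within this form we remove invariance of the line, admissibility and uniform conditioning. For non-spanning data we also dispense with the simultaneous diagonalizability used in their componentwise analysis.

\section{Setup and Motivation}\label{sec:setup}

Let $z_1,\dots,z_M\in\RR^d$, and let $J_1,\dots,J_n$ be a partition of $[M]$. We study
\begin{equation}\label{eq:loss}
\Loss(\theta)=\frac1n\sum_{i=1}^n\log\Bigl(1+\sum_{j\in J_i}e^{-\ip{z_j}{\theta}}\Bigr),
\qquad \theta_{t+1}=F(\theta_t):=\theta_t-\eta\nabla\Loss(\theta_t).
\end{equation}
\emph{Binary} logistic regression has $J_i=\{i\}$ and $z_i=y_ix_i$. For multiclass cross-entropy, $\theta$ is the weight matrix and $J_i$ indexes the matrices $x_i(\mathbf 1_{y_i}-\mathbf 1_k)^\top$ with $k\ne y_i$, where $\mathbf 1_k$ is a coordinate vector. Rescaling $z_j$, $\theta$ and $\eta$, we may assume $\|z_j\|\le1$. The data are separable throughout.

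\subsection{Warmup Example}

Take the binary dataset $z_1=(1,1)/3$, $z_2=(1,-2)/3$, and start from $\theta_0=0$. The max-margin line is the horizontal axis, and it is not invariant under GD. The first step gives $\theta_1=\eta(2,-1)/12$, with margins $\eta/36$ and $\eta/9$. For large $\eta$ the loss is already exponentially small, but the vertical coordinate $y_t$ equals $-\eta/12$. In terms of $s=\log(\eta t)$, the theorems below give three regimes.
\begin{itemize}
\item \textbf{Plateau} ($s\le\eta/36$). The iterate stays within $O(1)$ of $\theta_1$.
\item \textbf{Sweeping} ($\eta/36\le s\le\eta/12$). The first sample dominates the gradient and its margin keeps pace with $s$. Thus $\theta_t=\theta_1+(s-\eta/36)(\frac32,\frac32)+O(1)$ until the two margins meet.
\item \textbf{Polynomial decay} ($s\ge\eta/12$). Both samples act, and $y_t=-\log2-(12+o(1))/(\eta t)$ as $t\to\infty$.
\end{itemize}
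The loss stabilizes after one step, while $y_t$ needs $\Theta(e^{\eta/12}/\eta)$ steps to approach its limit. An analysis confined to a tube around the axis cannot see the first two regimes.

\subsection{The Reference Path and Its Clock}\label{sec:path}

\myparagraph{Hard-margin subproblems} For $I\subseteq[M]$ put
\[
w_I=\arg\min\{\|w\|:\ip{z_j}{w}\ge1\text{ for all }j\in I\},\qquad S(I)=\{j\in I:\ip{z_j}{w_I}=1\}.
\]
By the KKT conditions, $w_I=\sum_{j\in S(I)}\lambda_jz_j$ for some $\lambda\ge0$. We call any such $\lambda$ a \emph{dual vector} of $I$. It satisfies $\sum_j\lambda_j=\|w_I\|^2$. For the full problem write
\[
\wh=w_{[M]},\quad \gamma=1/\|\wh\|\le1,\quad v=\gamma\wh,\quad S=S([M]),\quad V=\Span\{z_j:j\in S\},\quad U=V\cap v^\perp .
\]
Every vector splits as $\theta=\theta^\parallel v+\theta^\perp$ with $\theta^\perp\perp v$.

\myparagraph{The path} For $p\in\RR^d$ let $m(p)=\min_j\ip{z_j}{p}$, and set $W_p(s)=p$ for $s\le m(p)$. From the level $s=m(p)$ onward, take the active set $I=\{j:\ip{z_j}{W_p(s)}=s\}$ and move with velocity $w_I$ until a new index becomes active. Then recompute $I$ and repeat. By Lemma~\ref{lem:path}, there are finitely many pieces and only the last has velocity $\wh$. Let $\sigma(p)$ be the level at which that piece starts. Then
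\[
W_p(s)=s\wh+r(p)\qquad(s\ge\sigma(p))
\]
for a \emph{residual} $r(p)\perp\wh$. Both $\sigma(p)$ and $r(p)$ are computed by finitely many quadratic programs.

\myparagraph{The clock} Define the stable set, its entry time and, for $t\ge\tau$, the clock:
\begin{gather*}
T_*=2(n+\eta),\qquad \mathcal K=\{\theta:\Loss(\theta)\le1/T_*\},\qquad \tau=\min\{t:\theta_t\in\mathcal K\},\\
T_t=T_*+\eta(t-\tau),\qquad s_t=\log T_t .
\end{gather*}

\section{Convergence Analysis}\label{sec:conv}

Call $I$ \emph{nondegenerate} if it has a dual vector that is strictly positive on $S(I)$.

\begin{tcolorbox}[colback=blue!3,colframe=blue!40!black,title={Assumption A (Separability)}]
$\|z_j\|\le1$ for all $j$, and some $w$ satisfies $\ip{z_j}{w}>0$ for all $j$.
\end{tcolorbox}
\begin{tcolorbox}[colback=orange!3,colframe=orange!50!black,title={Assumption B (Nondegeneracy, used only where stated)}]
\textbf{B.1.} The set $[M]$ is nondegenerate.\qquad
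\textbf{B.2.} Every $I\subseteq[M]$ is nondegenerate.
\end{tcolorbox}

Almost every separable binary dataset satisfies B.2, and both models of \cite{tarmoun} satisfy B.1 (Proposition~\ref{prop:verify}). Under B.1, Lemma~\ref{lem:offset} gives a unique $\tb\in V$ such that $\alpha_j=\frac1ne^{-\ip{z_j}{\tb}}$, $j\in S$, is a dual vector of $[M]$. Define
\begin{equation}\label{eq:exponents}
H=\sum_{j\in S}\alpha_jz_jz_j^\top,\qquad
\mu=\lambda_{\min}(H|_U),\qquad
\delta=\min_{j\notin S}\ip{z_j}{\wh}-1,\qquad
\kappa=\min\{1,\mu,\delta\},
\end{equation}
with $\mu=\infty$ if $U=\{0\}$ and $\delta=\infty$ if $S=[M]$. Since $H\wh=\wh$, the subspaces $\Span\{v\}$, $U$ and $V^\perp=\ker H$ are invariant under $H$, and $\kappa>0$. We call the data \emph{spanning} if every $z_j$ lies in $V$, and \emph{aligned} if $\nabla\Loss(s\wh)\in\Span\{\wh\}$ for all $s$. Alignment is Assumption~A.1 of \cite{tarmoun}.

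\begin{theorem}[Convergence of GD at any step size]\label{thm:main}
Suppose Assumption A holds, and let $\eta>0$ and $\theta_0\in\RR^d$ be arbitrary.

\smallskip\noindent
\textbf{I. Unstable phase} $(t\le\tau)$\textbf{.} Let $B_\eta=\|\theta_0\|+(\eta+2\log(2MT_*))/\gamma$. Then $\|\theta_t\|\le B_\eta$, each step before $\tau$ increases $\theta_t^\parallel$ by at least $\gamma\eta/(2T_*)$, and $\tau\le8B_\eta(1+n/\eta)/\gamma$.

\smallskip\noindent
\textbf{II. Stable phase} $(t\ge\tau)$\textbf{.} We have $\lambda_{\max}(\nabla^2\Loss(\theta_t))\le\Loss(\theta_t)\le8/(\gamma^2T_t)$ and
\begin{equation}\label{eq:track}
\|\theta_t-W_{\theta_\tau}(s_t)\|\le C\log\bigl(e+\log(1+t-\tau)\bigr).
\end{equation}
Suppose also that B.1 holds. Put $D=1$ if B.2 holds, and $D=\log(3+\eta+\|\theta_0\|)$ otherwise. Let $\tp=\min\{t\ge\tau:s_t\ge\sigma(\theta_\tau)\}$ and $R_t=T_t/T_{\tp}$.
\begin{enumerate}[label=\textup{(\roman*)}]
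\item \textbf{Uniform tracking.} For all $t\ge\tau$, $\ \|\theta_t-W_{\theta_\tau}(s_t)\|\le CD$.
\item \textbf{Polynomial decay.} There is a vector $\theta_\infty$ with $\Pi_V\theta_\infty=\tb$ and $\|\theta_\infty-r(\theta_\tau)\|\le CD$ such that
\[
\|\theta_t-s_t\wh-\theta_\infty\|\le e^{CD}(1+\log R_t)R_t^{-\kappa}\qquad(t\ge\tp).
\]
If $\mu\ne\min\{1,\delta\}$, then also $\|\theta_t^\perp-\theta_\infty^\perp\|\le e^{CD}R_t^{-\kappa}$ for $t\ge\tp$.
\item \textbf{Aligned data.} If the data are aligned and spanning and $\mu<\infty$, then
\[
\|\theta_t^\perp-\theta_\infty^\perp\|\le e^{CD}R_t^{-\mu}\qquad(t\ge\tp).
\]
\end{enumerate}
\end{theorem}

Under B.2, the step size and the initialization enter part II only through the clock and the point $\theta_\tau$. The three terms in $\kappa$ have separate origins. The eigenvalue $\mu$ is the weakest restoring force exerted by the support vectors. The other samples perturb the dynamics at relative order $t^{-\delta}$. The difference between the loss and its exponential tail perturbs them at relative order $t^{-1}$. On aligned spanning data neither perturbation can push the iterate off the line, so only $\mu$ remains.

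\begin{rem}[The role of nondegeneracy]\label{rem:necessary}
If B.1 fails, then $\theta_t^\perp$ is unbounded for every $\eta$ and $\theta_0$. Hence B.1 is necessary and sufficient for $\theta_t^\perp$ to converge. The order $\log\log t$ in \eqref{eq:track} is attained on a two-point dataset. Both facts parallel the small-step results of \cite{soudry} and are proved in Appendix~\ref{app:necessary}.
\end{rem}

The next theorem shows that the exponents cannot be improved.

\begin{theorem}[Exact damping rates]\label{thm:exact}
Suppose A and B.1 hold and $\dim V\ge2$. Fix any $\eta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\mu<\min\{1,\delta\}$, or that the data are aligned and spanning. Then $t^\mu(\theta_t^\perp-\theta_\infty^\perp)$ converges for every $\theta_0$, and the limit is nonzero for almost every $\theta_0$.
\item In each of the two cases below, $(\eta t)^\kappa(\theta_t^\perp-\theta_\infty^\perp)\to\bigl((H-\kappa I)|_{v^\perp}\bigr)^{-1}b^\perp$ for every $\theta_0$, where
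\[
b=\begin{cases}
\frac1n\sum_{j:\ip{z_j}{\wh}=1+\delta}e^{-\ip{z_j}{\theta_\infty}}z_j&\text{if }\delta<\min\{1,\mu\},\\[3pt]
-n\sum_{i}\sum_{j,l\in J_i\cap S}\alpha_l\alpha_jz_j&\text{if }1<\min\{\delta,\mu\}.
\end{cases}
\]
\item For almost every separable binary dataset with at least two support vectors, every $\eta>0$ and almost every $\theta_0$, the quantity $t^\kappa\|\theta_t^\perp-\theta_\infty^\perp\|$ has a finite positive limit.
\end{enumerate}
\end{theorem}

Part (i) is a counterpart, for a minimizer at infinity, of the generic alignment of GD with the flattest direction near a nondegenerate minimizer; see \cite{begout}.

\section{Instances of the Theory and Consequences for Large Steps}\label{sec:inst}

\myparagraph{Generic and symmetric data} The pair-symmetric model of \cite{tarmoun} has signed features $a_iv\pm u_i$, with $a_i>0$ and $0\ne u_i\perp v$. Let $I_*=\{i:a_i=a_{\min}\}$. In their $K$-class simplex model, class $k$ has inputs $b_ir_k+u_i$. Here $b_i>0$, the $r_k$ are the unit vertices of a centered regular simplex, and each $u_i$ is orthogonal to all of them.

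\begin{prop}[Verification]\label{prop:verify}
Almost every separable binary dataset satisfies B.2. The pair-symmetric and simplex models are aligned and satisfy B.1. When they are spanning, the exponent $\gamma_r$ of \cite[Theorem~1]{tarmoun} satisfies $\gamma_r<\mu$. In the pair-symmetric model,
\[
\mu=\frac1{a_{\min}^2}\,\lambda_{\min}\Bigl(\frac1{|I_*|}\sum_{i\in I_*}u_iu_i^\top\Big|_U\Bigr).
\]
\end{prop}

The gap can be large. For the spanning experiment of \cite{tarmoun}, where the stated exponent is $\gamma_r=0.84$, the reported constants imply $\mu>6$ (Appendix~\ref{app:verify}).

\myparagraph{The implicit bias of large steps} Fix $\theta_0$ and define the batch perceptron \cite{tyurin,musat} by
\begin{equation}\label{eq:perceptron}
p_0=0,\qquad p_{k+1}=p_k-\lim_{\eta\to\infty}\nabla\Loss(\theta_0+\eta p_k).
\end{equation}
There is a first index $k_*$ with $m(p_{k_*})>0$ (Appendix~\ref{app:large}). Put $p=p_{k_*}$, which does not depend on $\eta$. For $\varepsilon>0$, the \emph{settling time} is
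\[
t_\varepsilon=\min\{t:\|\theta_k^\perp-\theta_\infty^\perp\|\le\varepsilon\text{ for all }k\ge t\}.
\]

\begin{theorem}[Settling time and residual]\label{thm:large}
Suppose A and B.1 hold, fix $\theta_0$ and $\varepsilon>0$, and let $\eta\to\infty$. Let $D$ be as in Theorem~\ref{thm:main}. Here implied constants may depend on the data, $\theta_0$ and $\varepsilon$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For large $\eta$ we have $\tau=k_*$, and
\[
\sup_{t\ge k_*}\Bigl\|\theta_t-\eta\,W_p\Bigl(\frac{\log(\eta t)}{\eta}\Bigr)\Bigr\|=O(D),\qquad \theta_\infty=\eta\,r(p)+O(D).
\]
\item If $\sigma(p)>m(p)$, then $\log(\eta t_\varepsilon)=\sigma(p)\eta+O(D)$. Under B.2 this reads
\[
t_\varepsilon=\Theta\bigl(e^{\sigma(p)\eta}/\eta\bigr).
\]
\item If $\dim V\ge2$, then $\sigma(p)>m(p)$ for almost every $\theta_0$. For each fixed $\theta_0$, the same inequality holds for almost every separable binary dataset with at least two support vectors.
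\item If the $z_j$ are linearly independent and $S\ne[M]$, then $r(p)\ne0$. In a non-spanning pair-symmetric model where each $u_i$ lies in $V$ or in $V^\perp$, we have $r(p)\ne0$ for almost every $\theta_0$.
\end{enumerate}
\end{theorem}

A large step therefore makes the loss exponentially small in $k_*$ iterations, but generically delays the settling of the iterate for an exponentially long time. This happens for spanning data too. For non-spanning data, part of the displacement can be permanent. The second case of (iv) includes the geometry of the non-spanning experiments in \cite{tarmoun}. It shows that, for almost every initialization, the limiting residual there is of order $\eta$ as $\eta\to\infty$.

\section{Conclusion}

For the logistic and cross-entropy losses, a polygonal path describes the stable phase of GD at every step size. Its last vertex determines when the orthogonal component settles, and the three numbers $1$, $\mu$ and $\delta$ determine the rate afterwards. Several questions remain open. Our constants are not optimized and can be exponential in the number of samples. We prove no matching lower bound when the minimum defining $\kappa$ is tied, except on aligned spanning data. We also establish genericity of B.2 only for binary data.

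\appendix
\section*{Appendix Roadmap}
\begin{itemize}
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Remark~\ref{rem:necessary}.
\item Appendix~\ref{app:exact} proves Theorem~\ref{thm:exact}.
\item Appendix~\ref{app:verify} proves Proposition~\ref{prop:verify}.
\item Appendix~\ref{app:large} proves Theorem~\ref{thm:large}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

For $j\in J_i$, define the following functions of $\theta$:
\[
e_j=e^{-\ip{z_j}{\theta}},\quad E_i=\sum_{l\in J_i}e_l,\quad E=\frac1n\sum_iE_i,\quad q_j=\frac{e_j}{n(1+E_i)},\quad G=\sum_jq_j,\quad g_i=\sum_{l\in J_i}q_lz_l .
\]
Direct computation gives
\begin{equation}\label{eq:derivs}
-\nabla\Loss=\sum_jq_jz_j,\qquad \nabla^2\Loss=\sum_jq_jz_jz_j^\top-n\sum_ig_ig_i^\top,\qquad |q_j-e_j/n|\le nE^2 .
\end{equation}
Consider the random vector that equals $z_j$ with probability $nq_j$ for $j\in J_i$, and $0$ otherwise. Then $\nabla^2\Loss$ is the average over $i$ of its covariance, and $-\nabla^3\Loss$ is the average of its third central moment. Together with $\|z_j\|\le1\le\ip{z_j}{\wh}$ and $\frac x{1+x}\le\log(1+x)\le x$, this gives
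\begin{equation}\label{eq:basic}
\begin{gathered}
0\preceq\nabla^2\Loss\preceq GI,\qquad \|\nabla^3\Loss\|\le2G,\qquad G\le1,\qquad G\le\Loss\le E,\\
\ip{-\nabla\Loss}{\wh}\ge G,\qquad \gamma G\le\|\nabla\Loss\|\le G .
\end{gathered}
\end{equation}
If all $E_i\le1$, then $E\le2G$. Otherwise $G>1/(2n)>1/T_*$. Therefore
\begin{equation}\label{eq:dichotomy}
E\le2G\ \text{ on }\mathcal K,\qquad G\ge1/(2T_*)\ \text{ off }\mathcal K .
\end{equation}
For $t\ge\tau$ put $h_t=\eta/T_t\le1/(2+t-\tau)$ and $\Delta_t=s_{t+1}-s_t=\log(1+h_t)$. Since $h_t/T_t\le\frac32(T_t^{-1}-T_{t+1}^{-1})$, we have
\begin{equation}\label{eq:clock}
\tfrac12h_t\le\Delta_t\le h_t\le\tfrac12,\qquad h_t-\Delta_t\le h_t^2,\qquad \sum_{t\ge\tau}h_t\bigl(h_t+T_t^{-1}\bigr)\le2 .
\end{equation}

\subsection{Unstable phase and descent in the stable set}

The arguments of this subsection follow \cite{wu24,crawshaw,musat}.

\step{1}{Bounded excursion} We use the split comparator of \cite{wu24}. Let $u_1=\wh\log(2MT_*)$ and $u=u_1+\frac\eta2\wh$, so that $\Loss(u_1)\le1/(2T_*)$. By convexity and \eqref{eq:basic},
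\begin{align*}
\|\theta_{t+1}-u\|^2-\|\theta_t-u\|^2
&=2\eta\ip{\nabla\Loss(\theta_t)}{u_1-\theta_t}+\eta^2\bigl(\ip{\nabla\Loss(\theta_t)}{\wh}+\|\nabla\Loss(\theta_t)\|^2\bigr)\\
&\le2\eta\bigl(\Loss(u_1)-\Loss(\theta_t)\bigr).
\end{align*}
This is negative for $t<\tau$. Hence $\|\theta_t\|\le\|\theta_0\|+2\|u\|=B_\eta$ for $t\le\tau$.

\step{2}{Entry time} For $t<\tau$, \eqref{eq:basic} and \eqref{eq:dichotomy} give $\theta_{t+1}^\parallel-\theta_t^\parallel\ge\gamma\eta G\ge\gamma\eta/(2T_*)$. The total increase is at most $2B_\eta$, which proves part I.

\step{3}{Descent} Let $\theta\in\mathcal K$. The step from $\theta$ has length at most $\eta\Loss(\theta)\le\frac12$, and $\|\nabla\log\Loss\|\le1$. So $\eta\nabla^2\Loss\preceq\frac12e^{1/2}I\preceq I$ along the step, and
\[
\Loss(F(\theta))\le\Loss(\theta)-\tfrac\eta2\|\nabla\Loss(\theta)\|^2\le\Loss(\theta)-\tfrac18\eta\gamma^2\Loss(\theta)^2 .
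\]
Thus $F(\mathcal K)\subseteq\mathcal K$, and $1/\Loss$ increases by at least $\eta\gamma^2/8$ per step. For $t\ge\tau$ we obtain
\begin{equation}\label{eq:speed}
\Loss(\theta_t)\le\frac8{\gamma^2T_t},\qquad \|\theta_{t+1}-\theta_t\|\le\frac{16}{\gamma^2}\Delta_t .
\end{equation}
The set $\mathcal K$ is convex and $0\preceq\eta\nabla^2\Loss\preceq I$ on it. Hence
\begin{equation}\label{eq:nonexp}
\|F(\theta)-F(\theta')\|\le\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal K).
\end{equation}

\subsection{Geometry of the path}

Write $\zeta_j(s)=\ip{z_j}{W_p(s)}-s$ for the \emph{slack} of index $j$. We count $(-\infty,m(p)]$ as a piece with velocity $w_\emptyset=0$. The finiteness argument in (a) below is the one in \cite{xiao}.

\begin{lem}[Properties of the path]\label{lem:path}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item $W_p$ has at most $2^M$ pieces. The last has velocity $\wh$, and the others have smaller speed. All slacks are nonnegative. On a piece with velocity $w$, we have $\ip{W_p(s)}{w}=s\|w\|^2$.
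\item $W_{ap}(as)=aW_p(s)$ for $a>0$. Moreover,
\[
\|W_p(s)-W_{p'}(s)\|\le\|p-p'\|,\quad \|r(p)-r(p')\|\le\|p-p'\|,\quad |\sigma(p)-\sigma(p')|\le C\|p-p'\|,
\]
and $\sigma(0)=0$.
\item $\gamma\ip{W_p(s)}{v}\ge s$ for all $s$, and $r(p)\perp\wh$. Under B.1, $r(p)\in V^\perp$.
\item If $m(p)>0$, then every velocity $w\notin\{0,\wh\}$ of $W_p$ has $w^\perp\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) On a piece with velocity $w_I$, the slack $\zeta_j$ has slope $\ip{z_j}{w_I}-1$. This is nonnegative on $I$ and zero on $S(I)$. Summing $\ip{z_j}{W_p(s)}=s$ over $S(I)$ against a dual vector gives the identity.

Since $\wh$ is feasible for $I$, either $w_I=\wh$ or $\|w_I\|<\|\wh\|$. In the first case no slope is negative and the piece is infinite. In the second case $w_I$ is infeasible for $[M]$. The piece then ends when the slack of some $j\notin I$ with $\ip{z_j}{w_I}<1$ first reaches zero. The next active set $I'$ contains $S(I)\cup\{j\}$. So $w_{I'}$ is feasible for $S(I)$ and differs from $w_{S(I)}=w_I$, which gives $\|w_{I'}\|>\|w_I\|$. Hence no active set is repeated.

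(b) Homogeneity and $\sigma(0)=0$ follow from the construction. Let $w,w'$ be the velocities of $W_p,W_{p'}$ at a level $s$ that is a vertex of neither path. Nonnegativity of the slacks gives $\ip{W_{p'}(s)}{w}\ge s\|w\|^2=\ip{W_p(s)}{w}$, and symmetrically for $w'$. Thus $\ip{W_p(s)-W_{p'}(s)}{w-w'}\le0$, and the distance between the paths is nonincreasing. Taking $s$ large gives the bound on $r$.

Put $\chi_p(s)=\gamma\ip{W_p(s)}{v}-s$. By (a), it vanishes for $s\ge\sigma(p)$. Before that level its slope is at most $-c_0$, where $c_0=1-\gamma\max\{\|w_I\|:w_I\ne\wh\}>0$. If $\sigma(p)\ge\sigma(p')$, then
\[
c_0\bigl(\sigma(p)-\sigma(p')\bigr)\le\chi_p(\sigma(p'))-\chi_{p'}(\sigma(p'))\le\gamma\|p-p'\| .
\]

(c) We have just seen that $\chi_p\ge0$, with equality on the last piece. This gives the first two claims. On the last piece, $\ip{z_j}{r(p)}=\zeta_j\ge0$ for $j\in S$. Under B.1, a strictly positive combination of these numbers equals $\ip{\wh}{r(p)}=0$, so they all vanish.

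(d) If $w=a\wh$, then $0<a<1$. The identity in (a) gives $\chi_p(s)=(a-1)s<0$ on that piece, contradicting (c).
\end{proof}

\begin{lem}[Offsets]\label{lem:offset}
Let $w=w_I$ and $Z=\{j\in[M]:\ip{z_j}{w}=1\}$. There are $Z_+\subseteq Z$ and vectors $\bar y,y'$, depending only on $w$ and the data, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bar y$ is the unique vector in $\Span\{z_j:j\in Z_+\}$ with $\frac1n\sum_{j\in Z_+}e^{-\ip{z_j}{\bar y}}z_j=w$;
\item $\ip{z_j}{y'}=0$ on $Z_+$, and $\ip{z_j}{y'}\ge1$ on $Z\setminus Z_+$;
\item on any piece of any path with velocity $w$, the slacks of $Z_+$ vanish identically.
\end{enumerate}
If $Z$ is nondegenerate, then $Z_+=Z$ and $y'=0$. In that case we call $w$ \emph{regular}.
\end{lem}

\begin{proof}
For $w=0$, take $Z_+=Z=\emptyset$ and $\bar y=y'=0$. Otherwise $Z\supseteq S(I)$, so the KKT conditions give $w_Z=w$ and $S(Z)=Z$. Let $Z_+$ be the union of the supports of the dual vectors of $Z$. By averaging, some dual vector $\lambda$ has support exactly $Z_+$. Let $V_+=\Span\{z_j:j\in Z_+\}$. The function
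\[
y\mapsto\sum_{j\in Z_+}\Bigl(\tfrac1ne^{-\ip{z_j}{y}}+\lambda_j\ip{z_j}{y}\Bigr)
\]
is strictly convex and coercive on $V_+$. Its unique critical point gives (a).

Suppose a convex combination $\sum_{j\in Z\setminus Z_+}\beta_jz_j$ equals $\sum_{j\in Z_+}\beta'_jz_j$ for some real $\beta'$. Then $\lambda+\epsilon(\beta-\beta')$ is a dual vector with larger support for small $\epsilon>0$, which is impossible. So the convex hull of $\{\Pi_{V_+^\perp}z_j:j\in Z\setminus Z_+\}$ avoids $0$. Strict separation inside $V_+^\perp$ gives (b).

Finally, $\sum_j\lambda_j\zeta_j(s)=\ip{W_p(s)}{w}-s\|w\|^2=0$ by Lemma~\ref{lem:path}(a). The slacks are nonnegative, so (c) follows.
\end{proof}

Thus $\wh$ is regular under B.1, and every velocity is regular under B.2.

\subsection{Stable phase: uniform tracking}

Write $W=W_{\theta_\tau}$ and $\err_t=\|\theta_t-W(s_t)\|$.

\begin{prop}[Growth of the tracking error]\label{prop:track}
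Let $\tau\le t_1<t_2$ and $\Lambda=e+s_{t_2}-s_{t_1}$. Put $\ell=1$ if every piece of $W$ that meets $(s_{t_1},s_{t_2})$ has a regular velocity, and $\ell=\log\Lambda$ otherwise. Then $\err_{t_2}\le\err_{t_1}+C\ell$.
\end{prop}

\begin{proof}
The vertices of $W$ cut $[s_{t_1},s_{t_2}]$ into at most $2^M$ intervals. In Steps 1--3 we fix one of them, $[a,a']$, with velocity $w$. We use the notation of Lemma~\ref{lem:offset} and put $\rho(s)=\min\{s-a,a'-s\}$.

\step{1}{A comparison sequence} For $j\notin Z$, the slack $\zeta_j$ is affine and nonnegative on $[a,a']$, with nonzero slope. Only finitely many slopes are possible. Hence $\zeta_j\ge c_1\rho$ on $[a,a']$, where $c_1>0$ depends only on the data. Define
\[
y=\bar y+y'\log\Lambda,\qquad \vartheta_k=W(s_k)+y .
\]
Then $\|y\|\le C\ell$. Choose $C_1\ge1$, depending only on the data, such that $c_1C_1\ell\ge\|y\|$ and $e^{C_1}\ge Me^{\|\bar y\|}$ for every interval. Call $k$ \emph{interior} if $\rho(s_k)\ge C_1\ell$. The interior indices are consecutive, and $s_{k+1}\le a'$ for each of them.

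Let $k$ be interior and put $\omega_k=e^{-c_1(\rho(s_k)-C_1\ell)}\le1$. By Lemma~\ref{lem:offset},
\begin{equation}\label{eq:weights}
T_k\,e_j(\vartheta_k)=e^{-\zeta_j(s_k)-\ip{z_j}{y}}\
\begin{cases}
=e^{-\ip{z_j}{\bar y}},&j\in Z_+,\\
\le e^{\|\bar y\|}/\Lambda,&j\in Z\setminus Z_+,\\
\le\omega_k,&j\notin Z.
\end{cases}
\end{equation}
In particular, $E(\vartheta_k)\le Me^{\|\bar y\|}/T_k$. Since $T_k\ge e^{C_1}T_*$, we get $\vartheta_k\in\mathcal K$.

\step{2}{The defects are summable} Combine \eqref{eq:weights} with \eqref{eq:derivs}, \eqref{eq:clock} and Lemma~\ref{lem:offset}(a). For interior $k$,
\[
\|F(\vartheta_k)-\vartheta_{k+1}\|
=\Bigl\|h_k\sum_jT_kq_j(\vartheta_k)z_j-\Delta_kw\Bigr\|
\le Ch_k\bigl(\Lambda^{-1}+\omega_k+T_k^{-1}+h_k\bigr).
\]
We sum over the interior indices. The first term is controlled by $\sum h_k\le2\Lambda$, and the last two by \eqref{eq:clock}. For the second, the indices with $s_k$ in a given unit interval satisfy $\sum h_k\le3$. Hence $\sum h_k\omega_k\le6\sum_{l\ge0}e^{-c_1l}$. The total defect is therefore at most $C$, whatever the length of the interval.

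\step{3}{Interior steps} For interior $k$, both $\theta_k$ and $\vartheta_k$ lie in $\mathcal K$. By \eqref{eq:nonexp},
\[
\|\theta_{k+1}-\vartheta_{k+1}\|\le\|\theta_k-\vartheta_k\|+\|F(\vartheta_k)-\vartheta_{k+1}\| .
\]
So $\err_k$ increases by at most $2\|y\|+C\le C\ell$ between the first and last interior index.

\step{4}{Remaining steps} Consider a step $k\to k+1$ that does not join two interior indices of one interval. Then $[s_k,s_{k+1}]$ lies within $C_1\ell+1$ of one of the at most $2^M+1$ endpoints. These steps therefore satisfy $\sum\Delta_k\le C\ell$. By \eqref{eq:speed} and Lemma~\ref{lem:path}(a), each increases $\err_k$ by at most $(16\gamma^{-2}+\gamma^{-1})\Delta_k$. Adding this to the contributions from Step 3 proves the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:track} and of part \textup{II(i)}]
By \eqref{eq:dichotomy}, $e_j(\theta_\tau)\le nE(\theta_\tau)\le2n/T_*$. Thus $m(\theta_\tau)\ge s_\tau-\log(2n)$, and $\err_\tau\le\log(2n)/\gamma$. Also $s_t-s_\tau\le\log(1+t-\tau)$. Proposition~\ref{prop:track} with $t_1=\tau$ now gives \eqref{eq:track}, and it gives (i) under B.2.

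Now assume only B.1. Lemma~\ref{lem:path}(b) and part I give
\[
s_{\tp}-s_\tau\le|\sigma(\theta_\tau)|+1\le C(3+\eta+\|\theta_0\|).
\]
Hence $\err_t\le CD$ for $\tau\le t\le\tp$. After $\tp$ only the regular velocity $\wh$ occurs. A second application of the proposition, with $t_1=\tp$, adds at most $C$.
\end{proof}

\subsection{Stable phase: polynomial decay}\label{app:poly}

Assume B.1 and let $t\ge\tp$. We write $Q$ for quantities of the form $e^{CD}$, with $C$ changing from line to line. Put $\kappa_0=\min\{1,\delta\}$, and note that $h_t\le R_t^{-1}$ and $T_t^{-1}\le R_t^{-1}$. Terms of order $R_t^{-\delta}$ are absent when $\delta=\infty$.

\begin{lem}[Forced linear recursions]\label{lem:linear}
Let $A$ be symmetric with smallest eigenvalue $\nu>0$, and let $\beta>0$. Suppose $x_{t+1}=e^{-\Delta_tA}x_t+h_t\varphi_t$, with $\|x_{\tp}\|\le Q$ and $\|\varphi_t\|\le QR_t^{-\beta}$.
\begin{enumerate}[label=\textup{(\alph*)}]
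\item $\|x_t\|\le C_{\nu,\beta}\,QR_t^{-\min\{\nu,\beta\}}$, with an extra factor $1+\log R_t$ when $\beta=\nu$.
\item If $\beta>\nu$, then $R_t^\nu x_t$ converges.
\item If $\beta<\nu$ and $T_t^\beta\varphi_t\to b$, then $T_t^\beta x_t\to(A-\beta I)^{-1}b$.
\end{enumerate}
\end{lem}

\begin{proof}
Unrolling the recursion gives
\[
x_t=R_t^{-A}x_{\tp}+\sum_{k=\tp}^{t-1}(R_t/R_{k+1})^{-A}h_k\varphi_k .
\]
By \eqref{eq:clock}, the sum has norm at most $C_{\nu,\beta}QR_t^{-\nu}\int_0^{\log R_t}e^{(\nu-\beta)u}\,du$. This proves (a). If $\beta>\nu$, then $\sum_kh_kR_{k+1}^\nu\|\varphi_k\|<\infty$, and (b) follows by dominated convergence. For (c), the sequence $T_t^{-\beta}(A-\beta I)^{-1}b$ solves the recursion with forcing $T_t^{-\beta}(b+O(h_t))$. Its difference from $x_t$ has forcing $o(R_t^{-\beta})$. Splitting the sum at a large fixed index shows that this difference is $o(R_t^{-\beta})$.
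\end{proof}

\begin{proof}[Proof of parts \textup{II(ii)} and \textup{II(iii)}]
Let $\xi_t=\theta_t-W(s_t)-\tb$ and $a_t=\Pi_V\xi_t$. By part II(i), $\|\xi_t\|\le CD$. By Lemma~\ref{lem:path}(c), $a_t=\Pi_V\theta_t-s_t\wh-\tb$.

\step{1}{Expansion around the last piece} Let $\theta=W(s_t)+\tb+\xi$ with $\|\xi\|\le CD$. For $j\in S$ we have $T_te_j/n=\alpha_je^{-\ip{z_j}{\xi}}$. For $j\notin S$ we have $\zeta_j(s_t)\ge\delta\log R_t$, so $T_te_j\le QR_t^{-\delta}$. Substitution in \eqref{eq:derivs} gives
\begin{align}
\Bigl\|T_t\nabla\Loss(\theta)+\sum_{j\in S}\alpha_je^{-\ip{z_j}{\xi}}z_j\Bigr\|&\le QR_t^{-\kappa_0},\label{eq:grad}\\
\|T_t\nabla^2\Loss(\theta)-H\|&\le Q\bigl(\|\Pi_V\xi\|+R_t^{-\kappa_0}\bigr),\label{eq:hess}\\
T_t\|\Pi_{V^\perp}\nabla\Loss(\theta)\|+T_t\|\nabla^2\Loss(\theta)\Pi_{V^\perp}\|&\le QR_t^{-\delta}.\label{eq:off}
\end{align}
By \eqref{eq:off}, the increments of $\Pi_{V^\perp}\theta_t$ have norm at most $Qh_tR_t^{-\delta}$. So this component converges, with error at most $QR_t^{-\delta}$. Define $\theta_\infty=\tb+\lim_t\Pi_{V^\perp}\theta_t$. Since $\Pi_{V^\perp}\theta_t=r(\theta_\tau)+\Pi_{V^\perp}\xi_t$, we have $\|\theta_\infty-r(\theta_\tau)\|\le CD$. It remains to bound $a_t$.

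\step{2}{A first polynomial rate} On $V$, let $f(a)=\sum_{j\in S}\alpha_j\bigl(e^{-\ip{z_j}{a}}+\ip{z_j}{a}-1\bigr)$. By \eqref{eq:grad}, \eqref{eq:clock} and $\sum_S\alpha_jz_j=\wh$,
\begin{equation}\label{eq:arec}
a_{t+1}=a_t-h_t\nabla f(a_t)+h_t\epsilon_t,\qquad\|\epsilon_t\|\le QR_t^{-\kappa_0}.
\end{equation}
The function $f$ is convex, $f(0)=0$, and the support vectors span $V$. Hence $\ip{\nabla f(a)}{a}\ge f(a)\ge c\min\{\|a\|^2,\|a\|\}$. The smooth function $\Phi(a)=\cosh\|a\|-1$ therefore satisfies
\[
\ip{\nabla\Phi(a)}{\nabla f(a)}\ge c\sinh\|a\|\,\min\{\|a\|,1\}\ge c\,\Phi(a).
\]
We may take $c\le\kappa_0/2$. All the $a_t$ lie in a ball of radius $CD$, on which $\nabla f$, $\nabla\Phi$ and $\nabla^2\Phi$ are bounded by $Q$. Taylor's theorem and $1-ch_t\le e^{-c\Delta_t}$ give
\[
\Phi(a_{t+1})\le e^{-c\Delta_t}\Phi(a_t)+Qh_tR_t^{-\kappa_0}.
\]
Comparison with the scalar case of Lemma~\ref{lem:linear}(a) yields $\|a_t\|^2\le2\Phi(a_t)\le QR_t^{-c}$.

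\step{3}{The sharp rate} Since $\nabla f(0)=0$ and $\nabla^2f(0)=H$, we can rewrite \eqref{eq:arec} as
\begin{equation}\label{eq:alin}
a_{t+1}=e^{-\Delta_tH}a_t+h_t(\epsilon_t+\epsilon'_t),\qquad\|\epsilon'_t\|\le Q\bigl(\|a_t\|^2+h_t\|a_t\|\bigr).
\end{equation}
The smallest eigenvalue of $H|_V$ is $\min\{1,\mu\}\ge\kappa$. Suppose $\|a_t\|\le QR_t^{-\beta}$. Then the forcing has exponent $\min\{2\beta,\kappa_0\}$, and Lemma~\ref{lem:linear}(a) lets us replace $\beta$ by $\min\{3\beta/2,3\kappa/4\}$. After a number of repetitions that depends only on the data, we reach $\beta=3\kappa/4$. Therefore
\begin{equation}\label{eq:quad}
\|\epsilon'_t\|\le QR_t^{-3\kappa/2},
\end{equation}
and the forcing has exponent $\beta'=\min\{\kappa_0,3\kappa/2\}\ge\kappa$. One more application gives $\|a_t\|\le Q(1+\log R_t)R_t^{-\kappa}$.

If $U\ne\{0\}$, project \eqref{eq:alin} onto $U$, where the smallest eigenvalue is $\mu$. If $\mu>\kappa_0$, then $\kappa=\beta'<\mu$. If $\mu<\kappa_0$, then $\kappa=\mu<\beta'$. In both cases $\|\Pi_Ua_t\|\le QR_t^{-\kappa}$. Together with Step 1, this proves (ii).

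\step{4}{Aligned spanning data} As $s\to\infty$, $-e^s\nabla\Loss(s\wh)\to\frac1n\sum_{j\in S}z_j$. By alignment, this limit equals $c\wh$ for some $c>0$. Hence $\tb=\wh\log c$, and the $\alpha_j$ are all equal. By spanning, $\Loss$ depends only on $\Pi_V\theta$, so $\Pi_{V^\perp}\theta_t$ is constant. It follows that
\[
x_t:=\theta_t^\perp-\theta_\infty^\perp=\Pi_U\theta_t=\Pi_Ua_t,\qquad \Pi_U\nabla\Loss(\theta_t-x_t)=0 .
\]
Integrate the Hessian from $\theta_t-x_t$ to $\theta_t$. On this segment \eqref{eq:hess} applies with $\|\Pi_V\xi\|\le\|a_t\|$, so
\begin{equation}\label{eq:aligned}
x_{t+1}=e^{-\Delta_tH}x_t+h_t\varphi_t,\qquad\varphi_t\in U,\quad\|\varphi_t\|\le QR_t^{-\kappa/2}\|x_t\| .
\end{equation}
Suppose $\|x_t\|\le QR_t^{-\beta}$, which holds for $\beta=0$. If $\beta+\kappa/2>\mu$, Lemma~\ref{lem:linear}(a) gives the exponent $\mu$. Otherwise it gives the exponent $\beta+\kappa/4$. Finitely many repetitions prove (iii).
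\end{proof}

\subsection{Proof of Remark~\ref{rem:necessary}}\label{app:necessary}

Suppose B.1 fails, and take $y'$ from Lemma~\ref{lem:offset} with $w=\wh$. Then $y'\perp\wh$, all $j\in S$ satisfy $\ip{z_j}{y'}\ge0$, and at least one satisfies $\ip{z_j}{y'}\ge1$. Assume that $\theta_t^\perp$ is bounded. Since $\Loss(\theta_t)\to0$, we have $\theta_t^\parallel\to\infty$. So $q_j/G$ is bounded away from zero for $j\in S$ and tends to zero for $j\notin S$. For some $\epsilon>0$ and all large $t$,
\[
\ip{\theta_{t+1}-\theta_t}{y'}\ge\epsilon\eta G(\theta_t)\ge\epsilon(\theta_{t+1}^\parallel-\theta_t^\parallel).
\]
Thus $\ip{\theta_t^\perp}{y'}\to\infty$, a contradiction.

For the second claim, take the binary dataset $z_1=(\frac12,0)$, $z_2=(\frac12,\frac12)$, for which $\wh=(2,0)$. Write $\theta_t=(x_t,y_t)$ and start from $0$. Then $y_t\ge0$, so $e^{-y_t/2}q_1\le q_2\le q_1$. This gives $y_{t+1}-y_t\ge\frac12e^{-y_t/2}(x_{t+1}-x_t)$, and hence $e^{y_{t+1}/2}-e^{y_t/2}\ge\frac14(x_{t+1}-x_t)$. By \eqref{eq:speed} and \eqref{eq:dichotomy}, $x_t\ge2s_t-C$. Thus $y_t\ge2\log s_t-C$ for large $t$, while the second coordinate of $W$ is eventually constant. \qed

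\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In this appendix $\eta$ is fixed, and implied constants may depend on it. Along each trajectory, $T_t=\eta t+O(1)$.

\subsection{The exponent $\mu$}

\step{1}{Existence of the limit} If $\mu<\kappa_0$, apply Lemma~\ref{lem:linear}(b) to the projection of \eqref{eq:alin} onto $U$. The component in $V^\perp$ is $O(t^{-\delta})=o(t^{-\mu})$. For aligned spanning data, apply Lemma~\ref{lem:linear}(b) to \eqref{eq:aligned}.

\step{2}{Localization} For an integer $k\ge1$, define the convex sets
\[
\Gamma_t=\bigl\{\theta:\ \|\Pi_V\theta-\wh\log(\eta t)-\tb\|\le t^{-\kappa/2},\ \ \|\Pi_U(\theta-\tb)\|\le t^{-\mu},\ \ \|\Pi_{V^\perp}\theta\|\le k\bigr\}.
\]
If the limit in (i) is zero, then $t^\mu\Pi_U(\theta_t-\tb)\to0$. By Theorem~\ref{thm:main}, there is then a $k$ such that $\theta_t\in\Gamma_t$ for all $t\ge k$. It suffices to show that, for each $k$, the initializations with these two properties form a null set. Fix $k$. All estimates below are uniform over $\Gamma_t$.

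\step{3}{A weighted Hessian estimate} For $\theta\in\Gamma_t$, put $\mathcal E=\eta t\nabla^2\Loss(\theta)-H$. The computation behind \eqref{eq:hess} and \eqref{eq:off} gives
\[
\|\mathcal E\|=O(t^{-\kappa/2}),\qquad\|\mathcal E\Pi_{V^\perp}\|=O(t^{-\delta}).
\]
For aligned spanning data we also have $\mathcal E\Pi_{V^\perp}=0$ and $\|\Pi_U\mathcal Ev\|=O(t^{-\mu})$. To see the latter, differentiate the alignment identity to get $\Pi_U\nabla^2\Loss(\theta-\Pi_U\theta)v=0$. Since $\Pi_U\tb=0$, the point $\theta-\Pi_U\theta$ lies in $\Gamma_t$, within $t^{-\mu}$ of $\theta$. Now use $\|\nabla^3\Loss\|\le2G=O(1/t)$ on $\Gamma_t$, and $\Pi_UHv=0$.

Let $N=\mu\Pi_U+\min\{1,\mu\}vv^\top$. It commutes with $H$, and $0\preceq H-N\preceq H$. Conjugation by $t^N$ enlarges only two kinds of blocks of $\mathcal E$.
\begin{itemize}
\item Blocks acting on $V^\perp$ gain a factor at most $t^\mu$. These blocks vanish in the spanning case, and $\mu<\delta$ in the other case.
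\item The block from $v$ to $U$ gains $t^{\mu-1}$ when $\mu>1$. This occurs only in the aligned spanning case, where the block is $O(t^{-\mu})$.
\end{itemize}
Hence $\|t^N\mathcal Et^{-N}\|=O(t^{-\beta})$ for some $\beta>0$.

\step{4}{Separation of trajectories} We use a summable-perturbation argument in the style of Levinson \cite{levinson}. Let $\theta_t,\theta'_t\in\Gamma_t$ be two trajectories, and put $X_t=t^N(\theta_t-\theta'_t)$. Averaging the Hessian over the segment between them gives
\[
X_{t+1}=\Bigl(I-\frac{H-N}t+P_t\Bigr)X_t,\qquad\|P_t\|\le\pi_t ,
\]
where $\pi_t=O(t^{-1-\beta}+t^{-2})$ does not depend on the trajectories. Choose an integer $t_0\ge\max\{k,\|H\|\}$ with $\sum_{t\ge t_0}\pi_t\le\frac14$. Let $\psi\in U$ be a unit vector with $H\psi=\mu\psi$, so that $(H-N)\psi=0$. For $t\ge t_0$ we get
\begin{equation}\label{eq:separate}
\|X_t\|\le2\|X_{t_0}\|,\qquad|\ip{X_t-X_{t_0}}{\psi}|\le\tfrac12\|X_{t_0}\| .
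\end{equation}
Let $\Omega$ be the Borel set of points which, taken as $\theta_{t_0}$, give a trajectory with $\theta_t\in\Gamma_t$ for all $t\ge t_0$ and $t^\mu\Pi_U(\theta_t-\tb)\to0$. Suppose two points of $\Omega$ differ by a multiple of $\psi$. Then \eqref{eq:separate} gives $|\ip{X_t}{\psi}|\ge\frac12\|X_{t_0}\|$, while $\ip{X_t}{\psi}=t^\mu\ip{\theta_t-\theta'_t}{\psi}\to0$. So the two points coincide. By Fubini's theorem, $\Omega$ is null.

\step{5}{Pulling back to time zero} This step is standard; see, for example, \cite{craciun}. The function $\det(I-\eta\nabla^2\Loss)$ is real analytic and tends to $1$ along the ray through $\wh$. Its zero set is therefore null. Off that set $F$ is a local diffeomorphism, so preimages of null sets under $F$ are null. The initializations from Step 2 lie in the null set $F^{-t_0}(\Omega)$. This proves (i). \qed

\subsection{The exponents $\delta$ and $1$}

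By Theorem~\ref{thm:main}, for $j\notin S$,
\[
T_tq_j(\theta_t)=\tfrac1nT_t^{1-\ip{z_j}{\wh}}\bigl(e^{-\ip{z_j}{\theta_\infty}}+o(1)\bigr).
\]
For $j\in S\cap J_i$, expanding $1/(1+E_i)$ gives
\[
T_tq_j(\theta_t)=\alpha_je^{-\ip{z_j}{a_t}}-\frac n{T_t}\Bigl(\alpha_j\sum_{l\in J_i\cap S}\alpha_l+o(1)\Bigr).
\]
In both cases of (ii), it follows that
\[
-T_t\nabla\Loss(\theta_t)=\sum_{j\in S}\alpha_je^{-\ip{z_j}{a_t}}z_j+T_t^{-\kappa}(b+o(1)).
\]
The clock error $(h_t-\Delta_t)\wh$ has no orthogonal component. By \eqref{eq:quad}, the forcing in the $U$-component of \eqref{eq:alin} is therefore $T_t^{-\kappa}(\Pi_Ub+o(1))$. Since $\kappa<\mu$, Lemma~\ref{lem:linear}(c) gives the claimed limit on $U$. On $V^\perp$, where $H=0$,
\[
\Pi_{V^\perp}(\theta_t-\theta_\infty)=-\sum_{k\ge t}h_kT_k^{-\kappa}\bigl(\Pi_{V^\perp}b+o(1)\bigr)=T_t^{-\kappa}\bigl(-\kappa^{-1}\Pi_{V^\perp}b+o(1)\bigr).
\]
This proves (ii). \qed

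\subsection{Generic binary data}\label{app:generic}

\step{1}{Nondegeneracy} This fact goes back to \cite{soudry}. For $j\notin I$, the equation $\ip{z_j}{w_I}=1$ confines $z_j$ to a null set determined by the other vectors. By Fubini's theorem, almost every separable dataset satisfies none of these equations. If a dual vector of $I$ vanished at some $j\in S(I)$, the KKT conditions would give $w_I=w_{I\setminus\{j\}}$, and one of the equations would hold. So every dual vector is strictly positive, and B.2 holds.

The vectors indexed by $S(I)$ are also linearly independent. Otherwise we could move a dual vector along a linear dependence until one coordinate vanished. In particular, dual vectors are unique.

\step{2}{Non-support vectors} Assume $|S|\ge2$, so that $d\ge2$ and $\mu<\infty$. Deleting an index $j\notin S$ changes neither $\wh$ nor the unique dual vector $\alpha$. Hence $\wh$ and $\mu$ are determined by the vectors other than $z_j$. By Fubini's theorem again, for almost every dataset and every $j\notin S$,
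\[
z_j^\perp\ne0,\qquad\ip{z_j}{\wh}\notin\{2,1+\mu\}\cup\{\ip{z_l}{\wh}:l\ne j\}.
\]
Thus $\delta\notin\{1,\mu\}$. In the first case of (ii), the sum defining $b$ has a single term, and $b^\perp\ne0$.

\step{3}{Support vectors} Let $\mathsf G$ be the Gram matrix of the support vectors and $\mathbf 1$ the all-ones vector. Then $\alpha=\mathsf G^{-1}\mathbf 1$, and $H|_V$ has the same spectrum as $\operatorname{diag}(\alpha)\mathsf G$. If $\mu=1$, then $1$ is a multiple eigenvalue of this matrix. In the second case of (ii), $b=-n\sum_S\alpha_j^2z_j$, so $b^\perp=0$ forces all $\alpha_j$ to be equal.

For each candidate set $S$ with $2\le|S|\le d$, these two conditions are rational equations in the data. Neither holds identically. The first fails when $\mathsf G$ is a positive multiple of $I+\mathbf 1\mathbf 1^\top$, and the second fails when $\mathsf G$ is diagonal with distinct entries. Both therefore define null sets.

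For almost every dataset, the numbers $1,\mu,\delta$ are thus distinct, and $b^\perp\ne0$ whenever (ii) applies. Part (iii) follows from (i) and (ii). \qed

\section{Proof of Proposition~\ref{prop:verify}}\label{app:verify}

The generic statement is Step 1 of Appendix~\ref{app:generic}.

\step{1}{The pair-symmetric model} The vector $v/a_{\min}$ is feasible and is tight exactly on the pairs in $I_*$. It is the combination of those vectors with the uniform weights $1/(2|I_*|a_{\min}^2)$. So it equals $\wh$, and B.1 holds. On the line $\Span\{v\}$, the two members of a pair have equal weights $q_j$, which gives alignment. The equation defining $\tb$ is solved by a multiple of $\wh$, so $\alpha$ is the uniform dual vector. Substitution in \eqref{eq:exponents} gives the formula for $\mu$.

\step{2}{The simplex model} Let $\mathsf R=[r_1,\dots,r_K]$. Fix $i$ and consider the matrices $(b_ir_k+u_i)(\mathbf 1_k-\mathbf 1_l)^\top$ with $k\ne l$. Each has inner product $b_iK/(K-1)$ with $\mathsf R$, and their sum is $Kb_i\mathsf R$. As in Step 1, it follows that $\wh=(K-1)\mathsf R/(Kb_{\min})$ has a uniform dual vector and that the data are aligned.

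\step{3}{Comparison of exponents} In the notation of \cite[Appendix~B]{tarmoun},
\[
\gamma_r=\frac{1-\delta_r}{\Psi(B_r)}\cdot\frac{\rho_{\mathrm{tail}}\lambda^*_{1,-}}{\beta_{\mathrm{tail}}A_+^*},\qquad\delta_r\ge0,\quad\Psi(B_r)>1,
\]
and $\beta_{\mathrm{tail}}$ is the margin $\gamma$. Their conditioning and tail bounds imply that, far along the max-margin ray, the second factor is at most
\[
\frac{\lambda_{\min}(\nabla^2\Loss|_U)}{\gamma\,\ip{-\nabla\Loss}{v}} .
\]
At $\theta=\tb+s\wh$, which lies on this ray, $e^s\nabla^2\Loss\to H$ and $-e^s\nabla\Loss\to\wh$ as $s\to\infty$. So the ratio tends to $\mu$, and $\gamma_r<\mu$. \qed

\myparagraph{The numerical comparison} The spanning experiment of \cite{tarmoun} has $24$ pairs, $|I_*|=10$, $a_{\min}=0.2$, $\eta=15$ and $\delta_r=0.037$. Put $\Sigma=\frac1{24}\sum_iu_iu_i^\top$ and $\Sigma_*=\frac1{24}\sum_{i\in I_*}u_iu_i^\top$, as operators on $U$. They report $\lambda_{\min}(\Sigma_*)/\lambda_{\max}(\Sigma)=0.200$. The run starts at $\theta_0^\parallel=0$ in their unstable phase, so $\eta(1+\delta_r)\lambda_{\max}(\Sigma)/4>2$. Hence $\lambda_{\min}(\Sigma_*)>0.102$ and $\mu=60\lambda_{\min}(\Sigma_*)>6$.

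\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Steps 1 and 2 adapt the perceptron limit of \cite{tyurin,musat} to an arbitrary initialization.

\step{1}{The perceptron terminates} At $\theta_0+\eta p_k$, sample $i$ assigns probabilities proportional to $e^{-\ip{z}{\theta_0}-\eta\ip{z}{p_k}}$ to $z=0$ and to $z=z_j$, $j\in J_i$. As $\eta\to\infty$, this distribution converges exponentially fast to one supported on the minimizers of $\ip{z}{p_k}$. So the limit in \eqref{eq:perceptron} exists, and $p_{k+1}-p_k=\sum_j\bar q_jz_j$, where $\bar q_j\ge0$ and $\bar q_j>0$ only if $\ip{z_j}{p_k}\le0$.

Let $f_k=\sum_j\bar q_j\le1$. If $m(p_k)\le0$, then $f_k\ge1/(n(1+e^{\|\theta_0\|}))$. Also,
\[
\ip{p_{k+1}-p_k}{\wh}\ge f_k,\qquad\|p_{k+1}\|^2\le\|p_k\|^2+f_k .
\]
Summing these inequalities and applying Cauchy--Schwarz gives $\sum_kf_k\le\gamma^{-2}$. Hence $1\le k_*<\infty$.

\step{2}{GD follows the perceptron} The gradient is $1$-Lipschitz by \eqref{eq:basic}. So $d_k=\|\theta_k-\theta_0-\eta p_k\|$ satisfies $d_0=0$ and $d_{k+1}\le(1+\eta)d_k+O(\eta e^{-\epsilon\eta})$ for $k<k_*$, with some $\epsilon>0$ independent of $\eta$. Thus $d_k\to0$ for $k\le k_*$. For $k<k_*$ we have $\Loss(\theta_k)\ge G(\theta_k)\to f_k>0$, whereas $\Loss(\theta_{k_*})=O(e^{-m(p)\eta})$. For large $\eta$, therefore, $\tau=k_*$ and $\theta_\tau=\eta p+O(1)$.

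\step{3}{Proof of (i)} By Lemma~\ref{lem:path}(b), uniformly in $s$,
\[
W_{\theta_\tau}(s)=\eta W_p(s/\eta)+O(1),\qquad r(\theta_\tau)=\eta r(p)+O(1),\qquad\sigma(\theta_\tau)=\eta\sigma(p)+O(1).
\]
Moreover, $s_t=\log(\eta t)+O(1)$ uniformly for $t\ge k_*$, and $W_p$ is $\gamma^{-1}$-Lipschitz. Part (i) now follows from Theorem~\ref{thm:main}.

\step{4}{Proof of (ii)} Since $\sigma(p)>0$, $s_\tau=O(\log\eta)$ and $\Delta_t\le\frac12$, we have $s_{\tp}=\eta\sigma(p)+O(1)$. By Theorem~\ref{thm:main}, II(ii), the orthogonal error is at most $\varepsilon$ whenever $\log R_t$ exceeds a sufficiently large multiple of $D$. This gives $\log(\eta t_\varepsilon)\le\eta\sigma(p)+O(D)$.

For the lower bound, let $w$ be the velocity of the piece of $W_p$ that ends at $\sigma(p)$. Since $\sigma(p)>m(p)>0$, Lemma~\ref{lem:path}(d) gives $w^\perp\ne0$. Fix a constant $a>0$. For large $\eta$ there is a $t\ge\tau$ with $\eta\sigma(p)-s_t\in[aD,aD+1]$. Because $D=o(\eta)$, the level $s_t/\eta$ lies in that piece. By Step 3,
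\[
\|\theta_t^\perp-\theta_\infty^\perp\|\ge aD\|w^\perp\|-O(D),
\]
where the implied constant does not depend on $a$. For $a$ large enough, the right side exceeds $\varepsilon$. Hence $t_\varepsilon>t$, and $\log(\eta t_\varepsilon)\ge\eta\sigma(p)-O(D)$.

\step{5}{Proof of (iii)} Let $\mathcal Z$ be the set of nonzero vectors of the form $z_j$ or $z_j-z_l$. Consider the countably many quantities
\begin{equation}\label{eq:ties}
\Bigl\langle z,\ -\nabla\Loss(\theta_0)+\frac1n\sum_jN_jz_j\Bigr\rangle,\qquad z\in\mathcal Z,\quad N_j\in\{0,1,2,\dots\}.
\end{equation}
The covariance form of the Hessian shows that $\ip{z}{\nabla^2\Loss\,z}>0$ for every nonzero $z$ in the span of the data. Each quantity is therefore a nonconstant analytic function of $\theta_0$, and for almost every $\theta_0$ none of them vanishes.

For binary data and fixed $\theta_0$, each quantity is also an analytic function of $(z_1,\dots,z_n)\in(\RR^d)^n$. For $z=z_j$ or $z=z_j-z_l$, it is positive when $z_j$ is the only nonzero vector. So for almost every dataset none of them vanishes.

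In either situation, we claim that every $p_k$ with $k\ge1$ has the form of the second argument in \eqref{eq:ties}. This holds for $p_1=-\nabla\Loss(\theta_0)$. If it holds for $p_k$, then each sample has a unique minimizing vector in Step 1, so it holds for $p_{k+1}$. Consequently,
\begin{equation}\label{eq:notie}
\ip{z}{p}\ne0\qquad\text{for all }z\in\mathcal Z .
\end{equation}
By construction $\sigma(p)\ge m(p)$. If equality held, then $p=\sigma(p)\wh+r(p)$ with $r(p)\perp V$, and $\ip{z_j-z_l}{p}=0$ for all $j,l\in S$. This contradicts \eqref{eq:notie} whenever there are two distinct support vectors.

\step{6}{Proof of (iv)} By Lemma~\ref{lem:path}(c), $r(p)=\Pi_{V^\perp}W_p(\sigma(p))$. The vector $p_1$ is a strictly positive combination of all the $z_j$. Later perceptron steps and the velocities of the path add nonnegative combinations. If the $z_j$ are linearly independent and $S\ne[M]$, then $W_p(\sigma(p))\notin V$, so $r(p)\ne0$.

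In the pair-symmetric case, consider the closed set $\mathcal A=\{s\ge m(p):W_p(s)\in V\}$, and let $s\in\mathcal A$. A pair with $u_i\in V^\perp$ has $a_i>a_{\min}=\gamma$. By Lemma~\ref{lem:path}(c) and $s>0$,
\[
\ip{a_iv\pm u_i}{W_p(s)}=a_i\ip{v}{W_p(s)}\ge\frac{a_i}{a_{\min}}\,s>s .
\]
Near $s$, therefore, only vectors in $V$ have zero slack, and the velocity lies in $V$. So $\mathcal A$ is also open in $[m(p),\infty)$. If $r(p)=0$, then $\mathcal A$ is nonempty and hence equals $[m(p),\infty)$, which gives $p\in V$. Since the model is non-spanning, some $u_i$ lies in $V^\perp$. Then $2u_i\in\mathcal Z$ and $\ip{2u_i}{p}=0$, which \eqref{eq:notie} excludes for almost every $\theta_0$. \qed

\end{document}
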